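\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\one}{\mathbf{1}}
\let\epsilon=\varepsilon

\begin{document}
\title{On the non-real spectrum and the boundary controllability of a two-sided fractional diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf\small Abstract}: In this paper, we determine the large eigenvalues of the two-sided fractional diffusion-advection-reaction operator of order $\alpha\in(1,2)$ on an interval, with constant coefficients and Dirichlet conditions. Whenever the operator is not symmetric, only finitely many eigenvalues are real. We give asymptotic formulas for the others and for their eigenfunctions, and show that the root functions are complete but do not form a basis. It follows that the evolution equation is null controllable from a given endpoint or interior point either in every time or in none, and that finitely many eigenfunctions decide which. The two endpoints behave differently. Under a sign condition on the advection, one specified endpoint always works. Without advection, the other one fails exactly along an infinite sequence of skewness parameters converging to the symmetric value. In that limit we also find the asymptotic number of real eigenvalues.

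\section{Introduction}

Space-fractional diffusion equations describe transport by long jumps, such as the spreading of a solute in a heterogeneous aquifer \cite{benson}. Jumps in the two directions need not be equally likely, so the left and right fractional derivatives enter with different weights. The stationary theory of the resulting two-sided operators is well developed. It includes well-posedness \cite{ervin2006}, regularity in weighted Sobolev spaces \cite{ervin2021,ervin2018,hao2020} and spectral methods for optimal control \cite{lcw}. Much less is known about their eigenvalues and about boundary control of the associated evolution.

In this paper, we consider the operator
\begin{equation}\label{operator}
Au=\mathcal L_\theta^\alpha u+\lambda_1Du+\lambda_2u\quad\text{in }\Omega:=(0,1),\qquad u(0)=u(1)=0 .
\end{equation}
Here $\mathcal L_\theta^\alpha=-[\theta\,{}_0D_x^\alpha+(1-\theta)\,{}_xD_1^\alpha]$ combines the left and right Riemann-Liouville derivatives, $D=d/dx$, and $\alpha\in(1,2)$, $\theta\in[0,1]$, $\lambda_1\in\R$, $\lambda_2\ge0$ are constants. The boundary exponents $\sigma,\sigma^*\in[\alpha-1,1]$ of $A$ are determined by
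\begin{equation}\label{sigma}
\sigma+\sigma^*=\alpha,\qquad \theta=\frac{\sin\pi\sigma^*}{\sin\pi\sigma^*+\sin\pi\sigma},
\end{equation}
see \cite{ervin2018}. We study the eigenvalue problem $A\phi=\Lambda\phi$ and the control problem
\begin{equation}\label{control}
\left\{\begin{aligned}
&\partial_tu+\mathcal L_\theta^\alpha u+\lambda_1Du+\lambda_2u=0\ \text{ in }(0,T)\times\Omega,\qquad u|_{t=0}=u_0,\\
&\lim_{x\to0}x^{1-\sigma^*}u=q_0(t),\qquad \lim_{x\to1}(1-x)^{1-\sigma}u=q_1(t).
\end{aligned}\right.
\end{equation}
One of $q_0,q_1$ is the control, the other is zero, and the goal is $u(T)=0$. Solutions are defined by transposition in Section \ref{sec5}, where a control at an interior point is also allowed. For $\theta=1$ we have $\sigma=1$, and $q_1$ is an ordinary Dirichlet control.

The reflection $x\mapsto1-x$ replaces $(\theta,\lambda_1)$ by $(1-\theta,-\lambda_1)$. Hence every nonsymmetric case is covered by the assumption
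\begin{equation}\label{H}
\tfrac12<\theta\le1,\qquad\text{or}\qquad\theta=\tfrac12\ \text{ and }\ \lambda_1<0 .
\end{equation}

Our starting point is the work of Li, Cao and Wang \cite{lcw} on optimal control of $Au=f+q$. In their optimality system the state carries the weight $(1-x)^\sigma x^{\sigma^*}$, while the adjoint state carries $(1-x)^{\sigma^*}x^{\sigma}$. With a distributed control, this mismatch affects the choice of function spaces. We shall see that in \eqref{control} it affects whether the system can be controlled at all.

When $\theta=1/2$ and $\lambda_1=0$, the operator is essentially the integral fractional Laplacian. Kwa\'snicki \cite{kwasnicki} found the asymptotics of its eigenvalues. Interior null controllability was proved in \cite{bhs} and boundary control was treated in \cite{bwz2025}; see also the survey \cite{bwz2021}. These works use an orthonormal basis of eigenfunctions. When $\theta=1$ and $\lambda_1=0$, the eigenvalues are given by the zeros of a Mittag-Leffler function, whose distribution is classical \cite{popov}. For intermediate $\theta$, Deng and Li \cite{deng} proved the existence of real eigenvalues, located a region containing any complex ones, and explored the distribution numerically. The half-line problem was solved by Kuznetsov and Kwa\'snicki \cite{kk}.

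The closest asymptotic result known to us is due to Pal'tsev \cite{paltsev}. It concerns integral operators on an interval with homogeneous, possibly complex, weakly singular kernels. Those operators are not inverses of \eqref{operator}, and homogeneity leaves no room for advection. A logarithmic shift like the one below was derived formally for Fisher-Hartwig Toeplitz matrices in \cite{dgk}, and proved for a class of Hessenberg matrices in \cite{bbg}. The idea of replacing a long interval by two weakly coupled half-lines is classical, see \cite{ck,paltsev,ukai}.

Our purpose is to describe the spectrum in all nonsymmetric cases and to deduce from it the controllability of \eqref{control}. We proceed in three steps.
\begin{enumerate}
\item[-] Firstly, we find the large eigenvalues and their eigenfunctions.

Let $\Psi$ be the symbol \eqref{Psi} of $A$. Under \eqref{H}, all but finitely many eigenvalues are simple and non-real. They are the numbers $\Psi(\zeta_n)$ and their conjugates, where
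\[
\zeta_n=2\pi in-(1+\alpha)\log(2\pi n)+\log K+o(1)
\]
and $K=K(\alpha,\theta)\neq0$ is explicit. The eigenfunctions are asymptotic to $e^{\zeta_nx}$, and the norms of the spectral projections grow like $n^{1+\alpha}/\log n$. See Theorems \ref{eigenvalues} and \ref{eigenfunctions}. In particular, any nonzero constant advection makes almost all eigenvalues of the fractional Laplacian non-real, whereas for $\alpha=2$ they all stay real.

\item[-] Secondly, we treat the eigenvalues that the asymptotics do not reach.

If \eqref{H} holds and $\lambda_1\le0$, the coefficient of $x^{\sigma^*}$ in an eigenfunction never vanishes. If $\lambda_1=0$, the coefficient of $(1-x)^\sigma$ vanishes exactly at multiple eigenvalues (Theorem \ref{traces}). Such eigenvalues occur for infinitely many $\theta\in(\frac12,1]$, which accumulate only at $\frac12$. Still for $\lambda_1=0$, the number of real eigenvalues is asymptotic to $\frac{\alpha(1+\alpha)}{\pi^2\nu}\log\frac1\nu$ as $\nu=(\sigma-\sigma^*)/2\downarrow0$ (Theorem \ref{real}).

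\item[-] Finally, we solve the control problem.

Under \eqref{H}, null controllability from a point of $[0,1]$ does not depend on $T$ and reduces to a condition on finitely many eigenfunctions (Theorem \ref{criterion}). If $\lambda_1\le0$, the endpoint $x=1$ always works. If $\lambda_1=0$, the endpoint $x=0$ fails exactly for the exceptional $\theta$ of the second step (Theorem \ref{endpoints}).
\end{enumerate}

Section \ref{sec2} collects facts on the operator, Wiener-Hopf factorization and boundary traces. Section \ref{sec3} reduces the eigenvalue problem to a scalar equation. The spectral theorems are proved in Section \ref{sec4} and the control theorems in Section \ref{sec5}.

\section{Preliminary}\label{sec2}

Functions are complex valued, and functions on $\Omega$ are extended by zero. We write $H^s=H^s(\R)$, $Ju=u(1-\cdot)$ and $\omega^{a,b}=(1-x)^ax^b$. The pairing $\langle u,v\rangle=\int uv$ is bilinear, and $\hat u(p)=\int e^{-px}u(x)\,dx$. Powers take their principal values.

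\subsection{The operator}

Put
\[
\nu=\frac{\sigma-\sigma^*}2=\sigma-\frac\alpha2=\frac\alpha2-\sigma^*,\qquad \rho=-\frac{\cos(\pi\alpha/2)}{\cos\pi\nu}>0 .
\]
Then $|\nu|\le1-\alpha/2<1/2$, and \eqref{sigma} reads $\tan\pi\nu=(2\theta-1)|\tan(\pi\alpha/2)|$. The symbol of $A$ is
\begin{equation}\label{Psi}
\Psi(p)=-\theta p^\alpha-(1-\theta)(-p)^\alpha+\lambda_1p+\lambda_2=\rho\,p^{\sigma^*}(-p)^\sigma+\lambda_1p+\lambda_2 .
\end{equation}
It is holomorphic off the real axis, and
\begin{equation}\label{halfplanes}
p^{\sigma^*}(-p)^\sigma=e^{\mp i\pi\nu}(\mp ip)^\alpha\qquad\text{for }\pm\Im p>0 .
\end{equation}
For a function $h$ of polynomial growth on $i\R$, let $h(D)$ be the multiplier $\hat u\mapsto h\hat u$ and $\kk[h]$ its convolution kernel. Let $V=\{u\in H^{\alpha/2}:\operatorname{supp}u\subset[0,1]\}$. As in the weak formulation of \cite{ervin2006}, we set $Au=(\Psi(D)u)|_\Omega$ on the domain $\mathcal D(A)$ of those $u\in V$ for which this lies in $L^2(\Omega)$. The operator is real and $A^*=JAJ$. An eigenvalue is called simple if its algebraic multiplicity is one.

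\begin{Lemma}\label{basic}
The operator $A$ is $m$-sectorial with compact resolvent, and its root functions are complete in $L^2(\Omega)$. Its eigenvalues satisfy $\Re\Lambda>\lambda_2$, and $|\arg\Lambda|\le\pi|\nu|+o(1)$ as $|\Lambda|\to\infty$. If $\lambda_1=\lambda_2=0$ and $\nu\neq0$, then $|\arg\Lambda|<\pi|\nu|$.
\end{Lemma}

\begin{proof}
Let $u\in V$, $\|u\|_{L^2}=1$ and $E=\frac1{2\pi}\int|\xi|^\alpha|\hat u(i\xi)|^2d\xi$. By \eqref{halfplanes} and H\"older's inequality,
\[
\Re\langle\Psi(D)u,\bar u\rangle=\rho\cos(\pi\nu)E+\lambda_2,\qquad
|\Im\langle\Psi(D)u,\bar u\rangle|\le\rho|\sin\pi\nu|E+|\lambda_1|E^{1/\alpha}.
\]
The inequality is strict if $\nu\ne0$, since the entire function $\hat u$ cannot vanish on a half-axis. This proves everything except completeness. Since $\alpha>1$, the embedding $V\subset L^2(\Omega)$ is Hilbert-Schmidt. So $A^{-1}$, which factors as $L^2\to V'\to V\to L^2$, is of trace class. It is also accretive and injective. By Lidskii's theorem \cite[Chapter V]{gk}, the root vectors of such an operator are complete.
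\end{proof}

\subsection{Multipliers and factorization}

We call $h$ \emph{causal} if it is holomorphic and of polynomial growth in $\Re p>0$ and continuous up to $i\R$. We call it \emph{anticausal} if the same holds in $\Re p<0$. The following standard facts, see e.g.\ \cite{eskin}, will be used freely.
\begin{itemize}[leftmargin=*]
\item \textbf{Supports.} Causal multipliers preserve supports in $[c,\infty)$, and anticausal ones preserve supports in $(-\infty,c]$. If $h$ is anticausal, $\Re w<0$ and $u=e^{wx}$ on $(c,\infty)$, then $h(D)u=h(w)e^{wx}$ on $(c,\infty)$.
\item \textbf{Pseudolocality.} Suppose $h$ is holomorphic and polynomially bounded in a double sector around $i\R$. Rotating the path of integration shows that $\kk[h]$ is smooth away from $0$, with all derivatives square integrable at infinity. Hence, for $u\in H^s$, $h(D)u$ is smooth off the support of $u$.
\item \textbf{Point masses.} An element of $H^s$ supported at one point is zero if $s>-1/2$, and is a multiple of a Dirac mass if $s>-3/2$. Elements of $H^s$ and $H^{-s}$ supported in $(-\infty,c]$ and $[c,\infty)$, respectively, have zero pairing.
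\end{itemize}

For $0<r<1/2$ let $S_r=\{p\notin\R:\ |\Re p|\le r(1+|\Im p|)\}$.

\begin{Lemma}\label{WH}
Let $b$ be holomorphic on $S_r$, with $b$ and $1/b$ bounded and $b=1+O(|p|^{1-\alpha})$ at infinity. Suppose that on $i\R$ it is Lipschitz and has winding number zero. Define
\begin{equation}\label{cauchy}
b_\pm(p)=\exp\Big(\mp\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{\log b(w)}{w-p}\,dw\Big),\qquad\pm\Re p>0,
\end{equation}
where $\log b(\pm i\infty)=0$. Then $b_\pm$ and $1/b_\pm$ extend as bounded holomorphic functions to $\{\pm\Re p>0\}\cup S_r$, and $b=b_+b_-$. In its closed half-plane, $b_\pm(p)=b_\pm(0)+O(|p|^{1/2})$ at zero and $b_\pm(p)=1+O(|p|^{(1-\alpha)/2})$ at infinity. For families satisfying the hypotheses uniformly, the bounds are uniform, and continuous or holomorphic dependence on parameters is preserved.
\end{Lemma}

\begin{proof}
Cauchy's estimate gives $(\log b)'=O(|p|^{-\alpha})$ on $i\R$. Thus $\log b$ is locally Lipschitz, and is H\"older continuous of order $\alpha-1$ in the variable $1/p$ near infinity. The statements in the half-planes follow from the Plemelj formula and the Plemelj-Privalov theorem \cite{gakhov}. The continuation to $S_r$ is given by $b_\pm=b/b_\mp$.
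\end{proof}

\subsection{Boundary traces}

\begin{Lemma}\label{trace}
For $u\in\mathcal D(A^2)$ and $y\in[0,1]$, the limit
\[
\tau_yu=\lim_{\Omega\ni x\to y}u(x)/\omega^{\sigma,\sigma^*}(x)
\]
exists, and $\tau_y$ is continuous on $\mathcal D(A^2)$. Near $x=1$, $u$ belongs to $H^s$ for every $s<\sigma+\frac12$. If $\theta\ge\frac12$ and $\tau_0u=0$, then $u\in H^{(1+\alpha)/2}_{\rm loc}(-\infty,1)$.
\end{Lemma}

\begin{proof}
Both $\Psi+1$ and $(1+p)^{\sigma^*}(1-p)^\sigma$ have positive real part on $i\R$. So Lemma \ref{WH} gives
\[
\Psi+1=\rho\,a_+a_-,\qquad a_+=(1+p)^{\sigma^*}b_+,\quad a_-=(1-p)^\sigma b_- .
\]
Write $(\Psi(D)+1)u=f+r_-+r_+$. Here $f=(A+1)u\in V$, and $r_-,r_+\in H^{-\alpha/2}$ are supported in $(-\infty,0]$ and $[1,\infty)$.

The distribution $w=\rho\,a_+(D)u\in H^\nu$ vanishes for $x<0$ and has no point mass. For $x>0$ it equals $\tilde w=a_-^{-1}(D)(f+r_+)$. By pseudolocality, $\tilde w\in H^s_{\rm loc}(-\infty,1)$ with $s=\min\{1,\alpha/2+\sigma\}>1/2$. Hence
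\[
w=\tilde w(0)e^{-x}\one_{x>0}+w_1,\qquad w_1\in H^s_{\rm loc}(-\infty,1),\quad w_1=0\text{ for }x<0 .
\]
Apply the causal multiplier $a_+^{-1}(D)$ and use the decay of $b_+-1$. We obtain
\[
\rho u=\tilde w(0)\frac{x_+^{\sigma^*}e^{-x}}{\Gamma(1+\sigma^*)}+u_1,
\]
where $u_1$ vanishes for $x<0$ and lies in $H^{s'}_{\rm loc}(-\infty,1)$ for some $s'>\sigma^*+\frac12$. By Sobolev embedding, $u_1=o(x^{\sigma^*})$. So $\tau_0u$ exists and is a fixed nonzero multiple of $\tilde w(0)$, which is bounded by $C(\|f\|_V+\|u\|_V)$.

The same argument for $Ju$ gives the assertions at $x=1$. Interior points are covered by $V\subset C(\R)$. Finally, if $\theta\ge\frac12$ then $s=1$. In that case $\tau_0u=0$ gives $\rho u=a_+^{-1}(D)w_1\in H^{1+\sigma^*}_{\rm loc}(-\infty,1)$, and $1+\sigma^*\ge\alpha>(1+\alpha)/2$.
\end{proof}

\section{The characteristic equation}\label{sec3}

In this section $\theta\in[\frac12,1]$, and all estimates are uniform in $\theta$. Since $\lambda_2$ only translates the spectrum, we take $\lambda_2=0$ here and in the proofs of Section \ref{sec4}.

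\subsection{The rescaled symbol}

Write $\Lambda=\Psi(\ell\eta)$, where $\ell>0$ is large and $|\eta|$ is close to one. With $u(x)=\phi(x/\ell)$, the equation $A\phi=\Lambda\phi$ becomes
\begin{equation}\label{scaled}
a(D)u=0\ \text{ on }(0,\ell),\qquad u\in H^{\alpha/2},\quad\operatorname{supp}u\subset[0,\ell],
\end{equation}
where
\[
a(p)=p^{\sigma^*}(-p)^\sigma+\epsilon p-\mu,\qquad\epsilon=\frac{\lambda_1\ell^{1-\alpha}}\rho,\qquad\mu=\eta^{\sigma^*}(-\eta)^\sigma+\epsilon\eta=\frac{\Lambda}{\rho\ell^\alpha}.
\]
Thus $a(\eta)=0$. We fix a small $\nu_0>0$, then a smaller $\beta_0>0$, and work in the range
\begin{equation}\label{range}
\eta=i|\eta|e^{i\beta},\qquad\big||\eta|-1\big|\le\beta_0,\qquad-\beta_0\le\beta\le\frac{\pi\nu}\alpha+\beta_0,\qquad|\epsilon|\le\beta_0 .
\end{equation}
Since $\pi\nu/\alpha\le\pi/\alpha-\pi/2<\pi/2$, the point $\eta$ stays in a compact subset of the upper half-plane.

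At the base point $(\nu,\eta,\epsilon)=(0,i,0)$, the function $a$ has a second simple zero at $-i$. If $\nu<\nu_0$, let $\eta'$ be the zero of $a$ near $-i$; it is holomorphic in $\eta$. If $\nu\ge\nu_0$, put $\eta'=-1$. Define
\[
P(p)=(p-\eta)(p-\eta'),\qquad b(p)=-\frac{a(p)}{P(p)}(1+p)^{1-\sigma^*}(1-p)^{1-\sigma}.
\]

\begin{Lemma}\label{admissible}
For suitable $\nu_0,\beta_0$ and $r$, the function $b$ satisfies the hypotheses of Lemma \ref{WH} uniformly in \eqref{range}.
\end{Lemma}

\begin{proof}
The Lipschitz bound and the behaviour at infinity are clear. In each of the two cases for $\eta'$, $b$ is jointly continuous in $p$ and the parameters, up to either side of the real axis. By compactness it suffices to show that, for $\epsilon=0$, $b$ has no zero on $i\R$ and has winding number zero.

At the base point, $b(i\xi)=\frac{|\xi|^\alpha-1}{\xi^2-1}(1+\xi^2)^{1-\alpha/2}>0$. This settles the case $\nu<\nu_0$.

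Let $\nu\ge\nu_0$ and $\alpha\beta_0<\pi\nu_0$. By \eqref{halfplanes}, $\mu=|\eta|^\alpha e^{i(\alpha\beta-\pi\nu)}$ and $a(\pm it)=t^\alpha e^{\mp i\pi\nu}-\mu$ for $t\ge0$. So the only possible zero of $a$ on $i\R$ is the simple zero $\eta$, which has been divided out. We compute the winding number at $\eta=ie^{-i\beta_0}$, using
\[
b(p)=\frac{p-1}{p-\eta}\cdot\frac{p^{\sigma^*}(-p)^\sigma-\mu}{(1+p)^{\sigma^*}(1-p)^\sigma}.
\]
The first factor has winding number zero because $\Re\eta>0$. In the second, $\mu$ can be moved clockwise along the unit circle to $-1$ without creating a zero. Then numerator and denominator both have positive real part on $i\R$.
\end{proof}

We therefore have the factorization
\begin{equation}\label{factor}
a=Pg_+g_-,\qquad g_+=(1+p)^{\sigma^*-1}b_+,\qquad g_-=-(1-p)^{\sigma-1}b_-,
\end{equation}
in which $g_+^{\pm1}$ are causal and $g_-^{\pm1}$ are anticausal.

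\begin{Lemma}\label{kernel}
Let $h$ be anticausal, with $|h(p)|\le C(1+|p|)^M$ and $h(p)=h(0)+O(|p|^{1/2})$ at zero. Suppose that $h/a$ is continuous up to $i\R$. Then for $x\ge1$,
\begin{equation}\label{kernelformula}
\kk[h/a](x)=\sum_w\frac{h(w)}{a'(w)}e^{wx}+\frac{\Gamma(1+\alpha)\sin\pi\sigma^*}{\pi\mu^2}\,h(0)\,x^{-1-\alpha}+O(x^{-3/2-\alpha}).
\end{equation}
The sum is over those $w\in\{\eta,\eta'\}\setminus\{-1\}$ with $\Re w<0$. If instead $h$ is causal with the same growth, and $h/a$ has no singularity in $S_r\cap\{\Re p\ge0\}$, then $\kk[h/a](-x)=O(x^{-1-\alpha})$. The constants depend on $h$ only through the stated bounds.
\end{Lemma}

\begin{proof}
By Lemma \ref{admissible}, $|a|\asymp|P|(1+|p|)^{\alpha-2}$ on $S_r$. Choose $r'\in[r/2,r]$ so that $\eta$ and $\eta'$ are at a distance bounded below from $\partial S_{r'}$. In $\frac1{2\pi i}\int e^{px}h/a\,dp$, move the path from $i\R$ to the rays $p=-r'(1+|t|)+it$, $t\neq0$, joined by the two sides of $[-r',0]$. This is justified by inserting a high power of $(1-\varsigma p)^{-1}$ and letting $\varsigma\downarrow0$.

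The rays contribute $O(e^{-r'x})$. The poles crossed give the sum in \eqref{kernelformula}; a term of the sum whose pole is not crossed is itself $O(e^{-r'x})$. The segment contributes
\[
\frac1{2\pi i}\int_0^{r'}e^{-tx}h(-t)\Big(\frac1{a(-t-i0)}-\frac1{a(-t+i0)}\Big)dt .
\]
Since $a(-t\pm i0)=t^\alpha e^{\pm i\pi\sigma^*}-\epsilon t-\mu$, the bracket is $2i\mu^{-2}\sin(\pi\sigma^*)\,t^\alpha(1+O(t))$. This proves \eqref{kernelformula}. For the last assertion, move the path to the right. No pole is crossed, and the jump of $1/a$ across $(0,r']$ is $O(t^\alpha)$.
\end{proof}

Put $k_0=\kk[g_+/g_-]$ and $k_1=\kk[g_-/g_+]$. Taking $h=p^jPg_\pm^2$ in Lemma \ref{kernel} gives
\begin{equation}\label{kdecay}
|D^jk_0(-x)|+|D^jk_1(x)|\le C_jx^{-1-\alpha},\qquad x\ge1,\ j\ge0 .
\end{equation}
If $\Re\eta<0$ and $\Re\eta'<0$, put $m=\kk[g_-^2/a]$. For $x\ge1$,
\begin{equation}\label{mexp}
\begin{aligned}
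m(x)&=R\,e^{\eta x}+R'e^{\eta'x}+\kappa x^{-1-\alpha}+O(x^{-3/2-\alpha}),\\
m'(x)&=\eta R\,e^{\eta x}+\eta'R'e^{\eta'x}+O(x^{-3/2-\alpha}),
\end{aligned}
\end{equation}
where
\[
R=\frac{g_-(\eta)^2}{a'(\eta)},\qquad R'=\frac{g_-(\eta')^2}{a'(\eta')},\qquad\kappa=\frac{\Gamma(1+\alpha)\sin\pi\sigma^*}{\pi\mu^2}\,g_-(0)^2,
\]
except that $R'=0$ if $\eta'=-1$. We have $|R|\asymp1$ and $R'=O(1)$. Also $|\kappa|\asymp1$, because $\alpha-1\le\sigma^*\le\alpha/2$.

\subsection{Reduction to a scalar equation}

We look for $u$ in the form
\begin{equation}\label{rep}
a(D)u=g_-(D)X+g_+(D)Y,\qquad X=c\,\delta_0+X_1,\quad Y=c'\delta_\ell+Y_1,
\end{equation}
where $X_1$ and $Y_1$ are functions satisfying
\begin{equation}\label{system}
X_1=-(k_0*Y)\one_{x<0},\qquad Y_1=-(k_1*X)\one_{x>\ell}.
\end{equation}
By \eqref{factor}, the first equation of \eqref{rep} is equivalent to each of
\begin{equation}\label{two}
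(Pg_+)(D)u=X+k_0*Y,\qquad(Pg_-)(D)u=k_1*X+Y .
\end{equation}
Below, $\|\cdot\|_1$ is the total variation norm. For finite measures, \eqref{kdecay} and \eqref{system} give
\begin{equation}\label{small}
\|X_1\|_1\le C\ell^{-\alpha}\|Y\|_1,\qquad\|Y_1\|_1\le C\ell^{-\alpha}\|X\|_1 .
\end{equation}

\begin{Lemma}\label{structure}
For large $\ell$, every solution of \eqref{scaled} satisfies \eqref{rep} and \eqref{system} with $X_1,Y_1\in L^1\cap L^2$.
\end{Lemma}

\begin{proof}
Write $a(D)u=r_-+r_+$, with $r_-,r_+\in H^{-\alpha/2}$ supported in $(-\infty,0]$ and $[\ell,\infty)$. Then
\[
X=g_-^{-1}(D)r_-\in H^{-1+\nu},\qquad Y=g_+^{-1}(D)r_+\in H^{-1-\nu}
\]
are supported in the same half-lines, and \eqref{two} holds. The left sides of \eqref{two} vanish for $x<0$ and for $x>\ell$, respectively. So $X$ and $Y$ agree on these open half-lines with the functions $X_1,Y_1$ defined by \eqref{system}, which lie in $L^2$ by \eqref{kdecay}. Since $-1\pm\nu>-3/2$, the differences are multiples of $\delta_0$ and $\delta_\ell$.

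For fixed $c,c'$, \eqref{system} is a linear equation for $(X_1,Y_1)$ with data in $L^1\cap L^2$. Its operator has norm $O(\ell^{-\alpha})$ on both $L^1$ and $L^2$. The unique $L^2$ solution is therefore in $L^1$.
\end{proof}

\begin{Lemma}\label{char}
There are constants $\ell_0$ and $C_0>0$ such that the following holds for $\ell\ge\ell_0$ in the range \eqref{range}.
\begin{enumerate}[label=(\roman*)]
\item If $\Re\eta\ge0$ and $\ell\Re\eta'\le-C_0$, then \eqref{scaled} has only the zero solution.
\item Let $\Re\eta<0$ and $\Re\eta'<0$. There is a unique pair of finite measures $X,Y$ of the form in \eqref{rep} that satisfies \eqref{system} with $c=1$ and $c'=-(m'*X)(\ell)$. Problem \eqref{scaled} has a nonzero solution if and only if $F:=(m*X)(\ell)$ vanishes. In that case its solutions are the multiples of the function $u$ defined by \eqref{rep}. For fixed $\ell$, $F$ is holomorphic in $\eta$, and
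\begin{equation}\label{F}
F=R\,e^{\ell\eta}\big(1+O(\ell^{-\alpha})\big)+R'e^{\ell\eta'}\big(1+O(\ell^{-\alpha})\big)+\kappa\ell^{-1-\alpha}\big(1+O(\ell^{-1/2})\big).
\end{equation}
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) Let $u\neq0$ be a solution, with $X,Y$ from Lemma \ref{structure}. They are not both zero, since $a\neq0$ almost everywhere on $i\R$. Put $\tilde m=\kk[(p-\eta)g_-^2/a]$. By \eqref{two},
\[
(D-\eta)g_-(D)u=\tilde m*X+(D-\eta')^{-1}Y .
\]
The left side vanishes for $x>\ell$. Letting $x\downarrow\ell$ gives $c'=-(\tilde m*X)(\ell)$, so $|c'|\le C(e^{-C_0}+\ell^{-1-\alpha})\|X\|_1$ by Lemma \ref{kernel}. With \eqref{small}, this shows that $c\ne0$ and that $(\|X_1\|_1+\|Y\|_1)/|c|$ is small when $C_0$ and $\ell_0$ are large. On $i\R$,
\begin{equation}\label{W}
W:=Pg_+\hat u=\hat X+(g_+/g_-)\hat Y,
\end{equation}
and $g_+/g_-$ is bounded there because $\sigma^*\le\sigma$. Hence $|W-c|\le|c|/2$ on $i\R$. The function $W$ is causal, so the Phragm\'en-Lindel\"of principle extends this bound to $\Re p\ge0$. This contradicts $W(\eta)=0$.

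(ii) By \eqref{mexp}, the condition on $c'$ gives $|c'|\le C\|X\|_1$. Together with \eqref{small}, the linear map $X\mapsto Y\mapsto X_1$ has norm $O(\ell^{-\alpha})$. So for each $c$ there is exactly one pair $X,Y$, given by a Neumann series. For $c=1$ we have $\|X_1\|_1=O(\ell^{-\alpha})$, and \eqref{F} follows from \eqref{mexp}. The kernels are holomorphic in $\eta$, and hence so is $F$.

Whenever \eqref{rep} holds, \eqref{two} gives
\begin{equation}\label{gu}
g_-(D)u=m*X+P(D)^{-1}Y .
\end{equation}
The last term vanishes for $x<\ell$. At $\ell+$ it has value $0$ and derivative $c'$. If $u$ solves \eqref{scaled}, the left side vanishes for $x>\ell$. So the measures from Lemma \ref{structure} satisfy $(m*X)(\ell)=0$ and $c'=-(m'*X)(\ell)$. They are thus $c$ times the normalized pair, and $u\ne0$ forces $c\neq0$ and $F=0$.

Conversely, take the normalized pair and define $u$ by \eqref{rep}. Since $a$ has no zero on $i\R$ and finite measures lie in $H^{-1\pm\nu}$, we have $u\in H^{\alpha/2}$. Clearly $a(D)u=0$ on $(0,\ell)$. By \eqref{system} and \eqref{two}, $(Pg_+)(D)u$ vanishes for $x<0$ and has a unit mass at $0$. As $1/(Pg_+)$ is causal, $u$ is nonzero and vanishes for $x<0$. Likewise $P(D)g_-(D)u=0$ for $x>\ell$, and by \eqref{gu} the Cauchy data of $g_-(D)u$ at $\ell+$ are $(F,0)$. Therefore
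\begin{equation}\label{tail}
(g_-(D)u)(\ell+x)=F\,E_\eta(x)\quad(x>0),\qquad E_\eta(x)=\frac{\eta e^{\eta'x}-\eta'e^{\eta x}}{\eta-\eta'} .
\end{equation}
If $F=0$, then $u$ vanishes for $x>\ell$ because $1/g_-$ is anticausal.
\end{proof}

\section{The spectrum}\label{sec4}

\subsection{Large eigenvalues and their eigenfunctions}

Let $K$ be the value of $-\kappa/R$ at $(\eta,\epsilon)=(i,0)$. There $\mu=e^{-i\pi\nu}$ and $a'(i)=-i\alpha\mu$, so
\begin{equation}\label{K}
K=\frac{i\alpha}{\pi}\,e^{i\pi\nu}\,\Gamma(1+\alpha)\sin(\pi\sigma^*)\Big(\frac{g_-(0)}{g_-(i)}\Big)^2\neq0,
\end{equation}
with $g_-$ given by \eqref{cauchy} and \eqref{factor}. This constant depends only on $\alpha$ and $\theta$. It is continuous in $\theta\in[\frac12,1]$. Indeed, at $\nu=\nu_0$ both choices of $\eta'$ lie in the left half-plane, so passing from one to the other changes $b_+$ but not $b_-$. We fix a continuous branch of $\log K$.

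\begin{Theorem}\label{eigenvalues}
Assume \eqref{H}. Apart from finitely many, the eigenvalues of $A$ are $\Lambda_n=\Psi(\zeta_n)$ and $\overline{\Lambda_n}$, $n\ge n_0$, where
\begin{equation}\label{zeta}
\zeta_n=2\pi in-(1+\alpha)\log(2\pi n)+\log K+o(1).
\end{equation}
Consequently
\begin{equation}\label{Lambda}
\Lambda_n=\rho e^{-i\pi\nu}(2\pi n)^\alpha\Big(1+i\alpha\,\frac{(1+\alpha)\log(2\pi n)-\log K}{2\pi n}\Big)+2\pi in\lambda_1+o(n^{\alpha-1}),
\end{equation}
and $\Im\Lambda_n\le-cn$ for some $c>0$. In particular, only finitely many eigenvalues are real.
\end{Theorem}

\begin{proof}
Since $A$ is real, it suffices to consider $\Im\Lambda\le0$. We first show that, for large $\ell$,
\begin{equation}\label{second}
\Im\mu\le0\quad\Longrightarrow\quad\Re\eta'\le-c\,\ell^{1-\alpha}.
\end{equation}
This is trivial if $\eta'=-1$. Otherwise $\eta'=-i|\eta'|e^{i\beta'}$ with $\beta'$ small, and $\Re\eta'=|\eta'|\sin\beta'$. The imaginary part of $a(\eta')=0$ gives
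\[
|\eta'|^\alpha\sin(\pi\nu+\alpha\beta')\le\epsilon|\eta'|\cos\beta' .
\]
If $\nu>0$, then $\beta'\le-\pi\nu/(2\alpha)$ for large $\ell$. If $\nu=0$, then $\epsilon<0$ by \eqref{H}, and $\beta'\le-c|\epsilon|$. This proves \eqref{second}. Thus the second term of \eqref{F} is $O(e^{-c\ell^{2-\alpha}})$ and can be absorbed in the third.

Let $\Lambda$ be a large eigenvalue with $\Im\Lambda\le0$. By Rouch\'e's theorem, $\Lambda=\Psi(\zeta)$ for some $\zeta=i(e^{i\pi\nu}\Lambda/\rho)^{1/\alpha}(1+o(1))$. By Lemma \ref{basic}, $\ell=|\zeta|$ and $\eta=\zeta/\ell$ satisfy \eqref{range}. Lemma \ref{char} and \eqref{second} give $\Re\eta<0$ and
\[
e^\zeta=-(\kappa/R)\,\ell^{-1-\alpha}(1+o(1)).
\]
Hence $\Re\zeta=O(\log\ell)$. So $\eta\to i$ and $-\kappa/R\to K$. Taking logarithms, $\zeta=\zeta_n^0+o(1)$ for some large $n$, where $\zeta_n^0$ is the explicit part of \eqref{zeta}.

Now fix $\ell=2\pi n$ and let $\zeta=\ell\eta$ range over the disc $|\zeta-\zeta_n^0|\le1$. There $\Re\eta<0$, and by \eqref{H},
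\[
\Im\Psi(\zeta)=-\rho\sin(\pi\nu)\ell^\alpha+\lambda_1\ell+O(\ell^{\alpha-1}\log\ell)\le-cn .
\]
So \eqref{second} and Lemma \ref{char}(ii) apply. Let $\kappa_0$ be the value of $\kappa$ at $(\eta,\epsilon)=(i,0)$. Uniformly on the disc,
\begin{equation}\label{Fdisc}
F=\kappa_0\ell^{-1-\alpha}\big(1-e^{\zeta-\zeta_n^0}+o(1)\big).
\end{equation}
By Rouch\'e's theorem, $F$ has exactly one zero $\zeta_n$ in the disc, and $\zeta_n-\zeta_n^0\to0$. Expanding $\Psi(\zeta_n)$ gives \eqref{Lambda}.
\end{proof}

\begin{Theorem}\label{eigenfunctions}
Assume \eqref{H}. For large $n$, $\Lambda_n$ is simple and has an eigenfunction $\phi_n$ such that, as $n\to\infty$,
\begin{enumerate}[label=(\roman*)]
\item $\phi_n(x)=e^{\zeta_nx}(1+o(1))$ locally uniformly in $\Omega$, and $\|\phi_n-e^{\zeta_nx}\|_{L^2(\Omega)}=o\big((\log n)^{-1/2}\big)$;
\item $|\tau_0\phi_n|\asymp n^{\sigma^*}$ and $|\tau_1\phi_n|\asymp n^{-1-\sigma^*}$;
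\item $\langle\phi_n,J\phi_n\rangle=e^{\zeta_n}(1+o(1))$.
\end{enumerate}
The spectral projection $\Pi_n$ of $\Lambda_n$ satisfies
\begin{equation}\label{proj}
\|\Pi_n\|\sim\frac{(2\pi n)^{1+\alpha}}{2(1+\alpha)|K|\log n}.
\end{equation}
Hence no system of root functions of $A$ is a Schauder basis of $L^2(\Omega)$.
\end{Theorem}

\begin{proof}
Take $\ell=2\pi n$ and $\eta=\zeta_n/\ell$, and let $u,X,Y$ be as in Lemma \ref{char}(ii). Put
\[
N=(\eta-\eta')g_+(\eta)=a'(\eta)/g_-(\eta),\qquad\phi_n(x)=Nu(\ell x).
\]
Then $|N|\asymp1$ and $N^2R=a'(\eta)$. Since $|e^{\zeta_n}|\asymp\ell^{-1-\alpha}$, \eqref{mexp}, \eqref{small} and \eqref{second} give
\begin{equation}\label{cprime}
-c'=(m'*X)(\ell)=\eta R\,e^{\zeta_n}(1+o(1)),\qquad\|X_1\|_1+\|Y\|_1=O(\ell^{-\alpha}).
\end{equation}

(i) We have $u=\kk[g_-/a]*X+\kk[g_+/a]*Y$. For $x$ in a compact subset of $\Omega$, Lemma \ref{kernel} gives
\[
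\phi_n(x)=e^{\zeta_nx}(1+O(\ell^{-\alpha}))+O(\ell^{-1-\alpha}).
\]
The last term is negligible because $|e^{\zeta_nx}|\asymp\ell^{-(1+\alpha)x}$.

By \eqref{W}, on $i\R$ we have $N\hat u=WG/(p-\eta)$, where $W=1+O(\ell^{-\alpha})$ and $G=N/((p-\eta')g_+)$. The function $G$ is holomorphic and bounded near $i$, and $G(\eta)=1$. So $|(G-1)/(p-\eta)|\le C/|p-\eta'|$ on $i\R$. By \eqref{second}, the squared $L^2$ norm of this bound is $O(\ell^{\alpha-1})$. That of $1/(p-\eta)$ is of order $\ell/\log\ell$. The $L^2$ estimate follows from Plancherel's theorem.

(ii) By Lemma \ref{trace}, the limits $u^0=\lim_{x\downarrow0}x^{-\sigma^*}u(x)$ and $u^1=\lim_{x\downarrow0}x^{-\sigma}u(\ell-x)$ exist. Hence, as $t\to+\infty$,
\[
(Pg_+\hat u)(t)\to\Gamma(1+\sigma^*)u^0,\qquad t^2e^{-t\ell}(g_-\hat u)(-t)\to-\Gamma(1+\sigma)u^1 .
\]
The distribution $(Pg_+)(D)u$ is supported in $[0,\infty)$, and near $0$ it is $\delta_0$ plus a bounded function. So the first limit is $1$. The function $g_-(D)u$ is supported in $(-\infty,\ell]$, and by \eqref{gu} it equals $c'(\ell-x)+O((\ell-x)^2)$ as $x\uparrow\ell$. So the second limit is $c'$. Thus
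\[
\tau_0\phi_n=\frac{N\ell^{\sigma^*}}{\Gamma(1+\sigma^*)},\qquad\tau_1\phi_n=-\frac{N\ell^\sigma c'}{\Gamma(1+\sigma)},
\]
and \eqref{cprime} gives (ii).

(iii) Keep $\ell$ fixed. Let $u_z$, $\mu_z$, $F(z)$ and $g_{-,z}$ be the objects of Lemma \ref{char}(ii) with $\eta$ replaced by a nearby $z\ne\eta$. The function $u_z$ is supported in $[0,\infty)$ and satisfies $a(D)u_z=(\mu_z-\mu)u_z$ on $(0,\ell)$. Test this equation with $u(\ell-\cdot)$ and use \eqref{rep}:
\[
(\mu_z-\mu)(u_z*u)(\ell)=(u_z*a(D)u)(\ell)=(X*g_-(D)u_z)(\ell).
\]
The term $u_z*g_+(D)Y$ has dropped out because it is continuous and supported in $[\ell,\infty)$.

Now $g_-(D)u_z=(g_-/g_{-,z})(D)\,g_{-,z}(D)u_z$ is continuous. The anticausal multiplier $g_-/g_{-,z}$ acts on the two exponentials in \eqref{tail} by factors that tend to $1$ as $z\to\eta$. Hence
\[
\frac{(X*g_-(D)u_z)(\ell)}{F(z)}\longrightarrow\int E_\eta(-x)\,X(dx)=1+O(\ell^{-\alpha}).
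\]
Also $u_z\to u$ in $L^2$ by dominated convergence in \eqref{W}, and $(\mu_z-\mu)/(z-\eta)\to a'(\eta)$. Therefore
\[
a'(\eta)(u*u)(\ell)=F'(\eta)(1+O(\ell^{-\alpha})).
\]
Cauchy's estimate applied to \eqref{Fdisc} gives $F'(\eta)=\ell R\,e^{\zeta_n}(1+o(1))$. Since $\langle\phi_n,J\phi_n\rangle=N^2\ell^{-1}(u*u)(\ell)$, this proves (iii).

By Lemma \ref{char}, the kernels of $A-\Lambda_n$ and $A^*-\Lambda_n$ are spanned by $\phi_n$ and $J\phi_n$. So (iii) excludes a Jordan chain, and $\Pi_nf=\langle f,J\phi_n\rangle\phi_n/\langle\phi_n,J\phi_n\rangle$. Now \eqref{proj} follows from (i) and (iii). The coordinate projections of a Schauder basis are uniformly bounded, which gives the last assertion.
\end{proof}

\begin{Remark}\label{uniform}
The only estimate above that is not uniform in $\theta$ is \eqref{second}. So for fixed $\lambda_1$, Theorems \ref{eigenvalues} and \ref{eigenfunctions} hold uniformly on compact subsets of $(\frac12,1]$, and the remaining eigenvalues stay bounded there.

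For $\theta=1$ the function $b$ is causal, so $g_-=-1$ and $K=\alpha e^{-i\pi(1+\alpha)/2}/\Gamma(-\alpha)$. If also $\lambda_1=\lambda_2=0$, then \eqref{zeta} is the known formula for the zeros of $E_{\alpha,\alpha}(\zeta^\alpha)$, where $E_{\alpha,\alpha}$ is the Mittag-Leffler function \cite{popov}.
\end{Remark}

\subsection{Boundary traces of all eigenfunctions}

The next theorem applies to every eigenvalue. Formula \eqref{pohozaev} is an identity of Pohozaev type. We derive it by dilation, following the idea of Ros-Oton and Serra \cite{ros}; see \cite{drsv} for integration by parts with nonsymmetric stable operators.

\begin{Theorem}\label{traces}
Assume \eqref{H}, and let $A\phi=\Lambda\phi$ with $\phi\ne0$.
\begin{enumerate}[label=(\roman*)]
\item If $\lambda_1\le0$, then $\tau_0\phi\ne0$. In particular, every eigenspace is one-dimensional.
\item If $\lambda_1=0$, then
\begin{equation}\label{pohozaev}
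\alpha(\Lambda-\lambda_2)\langle\phi,J\phi\rangle=\rho\,\Gamma(1+\sigma)\Gamma(1+\sigma^*)\,\tau_0\phi\;\tau_1\phi,
\end{equation}
and $\tau_1\phi=0$ if and only if $\Lambda$ is not simple.
\end{enumerate}
\end{Theorem}

\begin{proof}
Write $(\Psi(D)-\Lambda)\phi=r_-+r_+$, with supports in $(-\infty,0]$ and $[1,\infty)$. For $x>1$,
\[
r_+(x)=-\frac\theta{\Gamma(-\alpha)}\int_0^1\frac{\phi(s)\,ds}{(x-s)^{1+\alpha}} .
\]
Hence, with $B$ the beta function, as $d\downarrow0$,
\begin{equation}\label{exterior}
r_+(1+d)=-(c_0\,\tau_1\phi+o(1))\,d^{-\sigma^*},\qquad c_0=\frac{\theta\,B(1+\sigma,\sigma^*)}{\Gamma(-\alpha)}>0 .
\end{equation}
Since $\sigma^*<1$, this singularity is integrable to some power larger than one. By Lemma \ref{trace} and pseudolocality, $r_+$ lies in $H^s$ near $1$ for some $s>-1/2$. So $r_+$ has no part concentrated at $1$.

(i) Suppose $\tau_0\phi=0$, and put
\[
I(h)=\big\langle r_-+r_+,\overline{\phi(\cdot+h)}\big\rangle=\frac1{2\pi}\int(\Psi(i\xi)-\Lambda)e^{-ih\xi}|\hat\phi(i\xi)|^2d\xi .
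\]
Then $I(0)=0$. Near $0$ we have $\phi\in H^{(1+\alpha)/2}$ and $r_-\in H^{(1-\alpha)/2}$, by Lemma \ref{trace}. So the contribution of $r_-$ to $I(h)$ is $C^1$ near $h=0$. It vanishes for $h\le0$, and $r_+$ contributes nothing for $h\ge0$. Therefore $I(h)=o(h)$ as $h\downarrow0$. By \eqref{exterior},
\[
I(-h)=-\big(c_0B(1-\sigma^*,1+\sigma)|\tau_1\phi|^2+o(1)\big)h^{1+2\nu}.
\]
Let $Q(\xi)=\Im(\Psi(i\xi)-\Lambda)$. It follows that
\[
\frac1{2\pi}\int Q(\xi)\frac{\sin h\xi}h|\hat\phi(i\xi)|^2d\xi=\Re\frac{I(h)-I(-h)}{2h}\ge-o(1).
\]
We may pass to the limit by dominated convergence. Indeed, if $\theta>\frac12$, then $\sigma>\alpha/2$ and Lemma \ref{trace} gives $\phi\in H^{(1+\alpha)/2}$. If $\theta=\frac12$, then $Q$ is affine and the lemma gives $\phi\in H^1$. Using also $\Im I(0)=0$, we get
\[
\int(\xi-\xi_0)Q(\xi)|\hat\phi(i\xi)|^2d\xi\ge0\qquad\text{for every }\xi_0\in\R .
\]
But $Q(\xi)=-\rho\sin(\pi\nu)\operatorname{sgn}(\xi)|\xi|^\alpha+\lambda_1\xi-\Im\Lambda$ decreases strictly from $+\infty$ to $-\infty$. Taking its zero as $\xi_0$ makes the integral negative, a contradiction. Thus $\tau_0$ is injective on each eigenspace.

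(ii) Let $t=1-h$ with small $h>0$, and $\phi_t=\phi(\cdot/t)\in V$. By homogeneity,
\[
t^\alpha\Psi(D)\phi_t=\Lambda\phi_t+(r_-+r_+)(\cdot/t).
\]
Pair this with $J\phi$, and use $A^*J\phi=\Lambda J\phi$ and \eqref{exterior}:
\[
(t^\alpha-1)\Lambda\langle\phi_t,J\phi\rangle=\int_t^1r_+(x/t)\phi(1-x)\,dx=-c_0B(1-\sigma^*,1+\sigma^*)\,\tau_0\phi\;\tau_1\phi\;h+o(h).
\]
Divide by $-h$ and let $h\downarrow0$. By the reflection formula and \eqref{sigma}, the constant $c_0B(1-\sigma^*,1+\sigma^*)$ equals $\rho\,\Gamma(1+\sigma)\Gamma(1+\sigma^*)$. This is \eqref{pohozaev}. By (i) and the Fredholm alternative, $\Lambda$ fails to be simple exactly when $\langle\phi,J\phi\rangle=0$. Since $\tau_0\phi\neq0$ and $\Lambda\neq\lambda_2$, this is equivalent to $\tau_1\phi=0$.
\end{proof}

\subsection{Real and multiple eigenvalues}

We need the following result on the symmetric case.

\begin{Lemma}[\cite{kwasnicki}]\label{symmetric}
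For $\theta=\frac12$, $\lambda_1=\lambda_2=0$ and $\alpha\in(1,2)$, the eigenvalues of $A$ are simple. The $k$-th one is $\rho s_k^\alpha$ with $s_k=k\pi+O(1)$.
\end{Lemma}

\begin{Theorem}\label{real}
Let $\lambda_1=0$.
\begin{enumerate}[label=(\roman*)]
\item Let $\Theta_\alpha$ be the set of $\theta\in(\frac12,1]$ for which some eigenvalue of $A$ is not simple. Then $\Theta_\alpha$ is infinite, and its only accumulation point is $\frac12$.
\item As $\theta\downarrow\frac12$, the number of real eigenvalues of $A$, counted with or without multiplicity, is
\[
(1+o(1))\,\frac{\alpha(1+\alpha)}{\pi^2\nu}\log\frac1\nu .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Put $\gamma=\pi\nu/\alpha$ and write the eigenvalues as $\Lambda=\rho s^\alpha$. For $\theta>\frac12$ we have $|\arg s|<\gamma$ by Lemma \ref{basic}. Define
\[
H_\theta(\Lambda)=\cos\gamma\,\Re s+\sin\gamma\,|\Im s|-\Im\log K .
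\]

Firstly, we show that there is $n_1$, independent of $\theta\in(\frac12,1]$, such that
\begin{equation}\label{levels}
H_\theta(\Lambda)\ne(2n+1)\pi\qquad\text{for all eigenvalues }\Lambda\text{ and all }n\ge n_1 .
\end{equation}
We may assume $\Im s\le0$. Then $H_\theta=\Im(\zeta-\log K)$ with $\zeta=ise^{i\gamma}$, and $\Lambda=\Psi(\zeta)$. For $\nu$ bounded away from zero, \eqref{levels} follows from \eqref{zeta} and Remark \ref{uniform}.

For small $\nu$, take $\ell=|s|$, $\ell\eta=\zeta$ and $\ell\eta'=\zeta':=-ise^{-i\gamma}$. Both $\eta$ and $\eta'$ have negative real part, so Lemma \ref{char}(ii) applies. At the base point, $b(\bar p)=\overline{b(p)}$, and hence $\kappa>0$ and $R'=\bar R$. By continuity, \eqref{F} can be written as
\[
\frac F\kappa=-\frac{e^\zeta}K(1+e_1)-\frac{e^{\zeta'}}{\bar K}(1+e_2)+\ell^{-1-\alpha}(1+e_3),
\]
where the $|e_j|$ are as small as we wish if $\nu$ is small and $\ell$ is large. Suppose $H_\theta=(2n+1)\pi$. Then $-e^\zeta/K>0$. Moreover,
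\[
\Im(\zeta+\zeta')=2\sin\gamma\,|\Im s|,\qquad\Re(\zeta'-\zeta)=-2\cos\gamma\,|\Im s| .
\]
If $|\Im s|\le1$, all three terms have argument close to zero. If $|\Im s|>1$, the first and third still do, and the second has at most half the modulus of the first. In both cases $\Re(F/\kappa)>0$, so $\Lambda$ is not an eigenvalue. This proves \eqref{levels}.

Secondly, we prove (i). The form of $A$ is affine in $\theta$ with fixed domain $V$. So $A$ is a holomorphic family of type (B) near $[0,1]$, see \cite[Chapter VII]{kato}. For $n\ge n_1$, let $\Sigma_n(\theta)$ consist of the eigenvalues with $H_\theta<(2n+1)\pi$, repeated according to algebraic multiplicity. This set is bounded uniformly in $\theta$. By \eqref{levels}, no eigenvalue enters or leaves it as $\theta$ varies in $(\frac12,1]$. Hence its cardinality $d_n$ is constant, and its discriminant $\Delta_n(\theta)$ is analytic at every point of $(\frac12,1]$. Letting $\theta\downarrow\frac12$ and using Lemma \ref{symmetric}, we find $d_n=2n+O(1)$. Since $A$ is real, a simple real eigenvalue stays real as long as it stays simple. In particular, for $\theta$ close to $\frac12$, all elements of $\Sigma_n(\theta)$ are simple and real. So $\Delta_n\not\equiv0$.

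Fix $\theta_1\in(\frac12,1]$. By Remark \ref{uniform}, for large $n$ all eigenvalues outside $\Sigma_n(\theta)$ are simple when $\theta\in[\theta_1,1]$. So $\Theta_\alpha\cap[\theta_1,1]$ consists of zeros of $\Delta_n$, and is finite. If $\Theta_\alpha$ did not meet $(\frac12,\theta_1]$, then $\Sigma_n(\theta_1)$ would be real for every $n\ge n_1$. This contradicts Theorem \ref{eigenvalues}.

Finally, we prove (ii). Let $\nu$ be small and let $s=\ell$ be real. Then $\eta=ie^{i\gamma}$, $\eta'=\bar\eta$, and all kernels in Lemma \ref{char} are real. So $F$ is a real continuous function of $s\ge\ell_0$, and
\[
e^{s\sin\gamma}F=2|R|\cos(s\cos\gamma+\arg R)+O(s^{-\alpha})+\kappa f(s)\big(1+O(s^{-1/2})\big),
\]
where $f(s)=s^{-1-\alpha}e^{s\sin\gamma}$, and $R$ and $\kappa$ do not depend on $s$. Put $s_*=(1+\alpha)\gamma^{-1}\log(1/\gamma)$ and fix $t\in(0,1)$.

As $\gamma\to0$, we have $f((1-t)s_*)\to0$. Since $f$ is log-convex, it is uniformly small on $[s_0,(1-t)s_*]$ when $s_0$ is a large constant and $\gamma$ is small. Sign changes of $F$ then give at least $(1-t)s_*\cos\gamma/\pi-O(1)$ distinct real eigenvalues.

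On $[(1+t)s_*,\infty)$, the function $f$ is increasing and tends to infinity uniformly as $\gamma\to0$. So $F\neq0$ there. All real eigenvalues therefore lie in $\Sigma_n(\theta)$ for some $n$ with $2\pi n=(1+t)s_*+O(1)$. Their total multiplicity is at most $d_n=(1+t)s_*/\pi+O(1)$. As $t$ is arbitrary, the number is $(1+o(1))s_*/\pi$, which is the assertion.
\end{proof}

\section{The control problem}\label{sec5}

For $y\in[0,1]$ and $z\in\mathcal D((A^*)^2)$, the adjoint trace is
\[
\tau_y^*z=\lim_{\Omega\ni x\to y}z(x)/\omega^{\sigma^*,\sigma}(x)=\tau_{1-y}(Jz).
\]
Given $u_0\in L^2(\Omega)$ and $q\in L^2(0,T)$, we define the state controlled from $y$ by
\begin{equation}\label{transposition}
\langle u(t),z\rangle=\langle u_0,e^{-tA^*}z\rangle+\int_0^tq(t-s)\,\tau_y^*(e^{-sA^*}z)\,ds,\qquad z\in\mathcal D((A^*)^2).
\end{equation}
By Lemma \ref{trace}, this determines $u(t)$ in the dual of $\mathcal D((A^*)^2)$. For $y\in\Omega$ it is the solution of $\partial_tu+Au=q(t)\delta_y/\omega^{\sigma^*,\sigma}(y)$. For $y\in\{0,1\}$ it is the identity obtained from \eqref{control} by formal integration by parts, with $q$ a constant multiple of $q_y$. We take it as the meaning of \eqref{control}; compare \cite{bwz2025} for the symmetric case.

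The system is \emph{null controllable from $y$ in time $T$} if for every $u_0$ there is $q$ with $u(T)=0$. For real $u_0$, the real part of such a control is again a null control. We use the moment method of Fattorini and Russell \cite{fr}, together with the following lemma.

\begin{Lemma}[\cite{abgt}]\label{biorth}
Let $(z_k)_{k\ge1}$ be complex numbers with $\Re z_k\ge c|z_k|>0$, $|z_k-z_l|\ge c|k-l|$ and $\sum|z_k|^{-1}<\infty$. Let $T>0$ and let $d\ge1$ be an integer. Then there are $q_{k,j}\in L^2(0,T)$, $0\le j<d$, such that
\[
\int_0^Tt^{j'}e^{-z_lt}q_{k,j}(t)\,dt=\delta_{kl}\delta_{jj'}\qquad(0\le j'<d),
\]
and $\|q_{k,j}\|_{L^2}\le C_\varsigma e^{\varsigma\Re z_k}$ for every $\varsigma>0$.
\end{Lemma}

\begin{Theorem}\label{criterion}
Assume \eqref{H} and let $y\in[0,1]$. The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item the system is null controllable from $y$ in some time $T>0$;
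\item it is null controllable from $y$ in every time $T>0$, with $\|q\|_{L^2(0,T)}\le C_T\|u_0\|_{L^2(\Omega)}$;
\item $\tau_{1-y}\phi\ne0$ for every eigenfunction $\phi$ of $A$.
\end{enumerate}
Condition (c) can fail for at most finitely many eigenvalues. Even then, all $u_0$ in a closed subspace of finite codimension can be driven to zero in every time.
\end{Theorem}

\begin{proof}
Clearly (b) implies (a). If $A\phi=\Lambda\phi$ and $\tau_{1-y}\phi=0$, then \eqref{transposition} gives $\langle u(T),J\phi\rangle=e^{-\Lambda T}\langle u_0,J\phi\rangle$ for every $q$. So (a) implies (c).

Assume (c). List the distinct eigenvalues as $z_1,z_2,\dots$, beginning with the finitely many exceptional ones and continuing with $\Lambda_{n_0},\overline{\Lambda_{n_0}},\Lambda_{n_0+1},\dots$. By \eqref{zeta},
\[
\Re(\Lambda_{n+1}-\Lambda_n)\asymp n^{\alpha-1},\qquad|\Lambda_n-\overline{\Lambda_n}|\ge cn,\qquad\Re\Lambda_n\asymp|\Lambda_n|\asymp n^\alpha .
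\]
So Lemma \ref{biorth} applies. We take for $d$ the largest algebraic multiplicity, which is finite by Theorem \ref{eigenfunctions}.

By (c), $\tau_y^*$ is injective on each eigenspace of $A^*$. So the root space of $z_k$ is spanned by a single Jordan chain $\psi_{k,0},\psi_{k,1},\dots$, with $\tau^*_y\psi_{k,0}\neq0$. Put
\[
M_{k,j}=\int_0^Tq(T-t)\,t^je^{-z_kt}dt .
\]
By \eqref{transposition}, $u(T)$ annihilates this root space if and only if, for each member of the chain,
\begin{equation}\label{moments}
\sum_{l=0}^j\frac{(-1)^l}{l!}\,\tau_y^*(\psi_{k,j-l})\,M_{k,l}=-\langle u_0,e^{-TA^*}\psi_{k,j}\rangle .
\end{equation}
This triangular system has a unique solution. We put $M_{k,j}=0$ for indices beyond the chain.

For large $k$, the chain consists of $J\phi_n$ or its conjugate alone. By Theorem \ref{eigenfunctions}(i) and (ii),
\begin{equation}\label{lower}
\|\phi_n\|_{L^2}\le C,\qquad|\tau_{1-y}\phi_n|\ge c_y\,n^{-3}\qquad\text{for large }n .
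\end{equation}
Hence $|M_{k,j}|\le C_Tk^3e^{-T\Re z_k}\|u_0\|_{L^2}$. Taking $\varsigma=T/2$ in Lemma \ref{biorth}, the series
\[
q(T-t)=\sum_{k,j}M_{k,j}\,q_{k,j}(t)
\]
converges in $L^2(0,T)$. Its sum satisfies the bound in (b) and has the required moments. So $u(T)$ annihilates all root functions of $A^*$. Their span is dense in $L^2(\Omega)$ by Lemma \ref{basic}. It is mapped onto itself by the isomorphism $(A^*)^{-2}:L^2(\Omega)\to\mathcal D((A^*)^2)$, so it is dense in $\mathcal D((A^*)^2)$ too. Thus $u(T)=0$, which proves (b).

Estimate \eqref{lower} does not use (c), so (c) can fail for only finitely many $z_k$. If $u_0$ annihilates the corresponding root spaces of $A^*$, we prescribe $M_{k,j}=0$ for these $k$, and the same construction gives $u(T)=0$.
\end{proof}

\begin{Theorem}\label{endpoints}
Let $\alpha\in(1,2)$ and $\lambda_2\ge0$.
\begin{enumerate}[label=(\roman*)]
\item If $\theta\in[\frac12,1]$, $\lambda_1\le0$ and $(\theta,\lambda_1)\ne(\frac12,0)$, then \eqref{control} is null controllable from $x=1$ in every time.
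\item Let $\theta\in(\frac12,1]$ and $\lambda_1=0$. If $\theta\notin\Theta_\alpha$, then \eqref{control} is null controllable from $x=0$ in every time. If $\theta\in\Theta_\alpha$, it is null controllable from $x=0$ in no time. The set $\Theta_\alpha$ is an infinite sequence converging to $\frac12$.
\end{enumerate}
\end{Theorem}

\begin{proof}
For $y=1$, condition (c) of Theorem \ref{criterion} is Theorem \ref{traces}(i). For $y=0$ and $\lambda_1=0$, Theorem \ref{traces}(ii) shows that (c) holds exactly when all eigenvalues are simple. The description of $\Theta_\alpha$ is Theorem \ref{real}(i).
\end{proof}

\begin{Remark}
For the classical heat equation with a control at an interior point, there can be a positive minimal control time, which depends on the Diophantine properties of the point \cite{dolecki}. Theorem \ref{criterion} shows that this never happens under \eqref{H}. The reason is that the high eigenfunctions resemble a single complex exponential, and so have no interior near-zeros.
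\end{Remark}

\section{Conclusion}

We have described the spectrum of the constant-coefficient operator \eqref{operator} with $\alpha\in(1,2)$ in every nonsymmetric case. The mechanism is visible in \eqref{F}. The two exponentials would produce real eigenvalues, as they do for $\alpha=2$. Skewness or advection makes them decay across the interval, and they then lose to the algebraic term created by the long jumps. The balance can be restored only off the real axis. When $\lambda_1=0$, real eigenvalues must collide in order to leave that axis, and each collision destroys controllability from one endpoint while the other endpoint is unaffected.

For $\theta>\frac12$ and $\lambda_1>0$, the asymptotic results and Theorem \ref{criterion} hold, but the monotonicity used in Theorem \ref{traces}(i) is lost. We have not determined which parameters violate condition (c) in that case. Variable coefficients, the cost of control in small time, and the approximation of these controls by the spectral Petrov-Galerkin method of \cite{lcw} are further open questions.

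\renewcommand{\refname}{Reference}
\end{document}
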